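\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rmk}[lemma]{Remark}

\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title{On the density of the Green function metric\\ in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Schr\"odinger operator on $\mathbb{Z}^d$, $d\ge2$, with a non-constant i.i.d.\ potential
taking values in a compact subset of $(0,\infty)$; two values suffice. We show that the Green function
distance between two distinct points has a continuous density, bounded uniformly in the points.
For $d\ge3$ the density is infinitely differentiable, and each derivative is bounded uniformly in the points.
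\end{abstract}

\section{Introduction}

Consider the operator
\[ (H\psi)(x)=(1+V(x))\psi(x)-\frac1{2d}\sum_{y\sim x}\psi(y) \]
on $\ell^2(\mathbb{Z}^d)$, where the random variables $V(x)$ are i.i.d.\ and
\begin{equation}\label{eq:ass}
0<a\le V(x)\le b<\infty~,\qquad \sigma^2=\operatorname{Var}V(x)>0~.
\end{equation}
The Green function $G=H^{-1}$ has positive entries, and
\[ \rho(x)=\log\frac{\sqrt{G(0,0)G(x,x)}}{G(0,x)} \]
is the distance from $0$ to $x$ in a random metric, the analogue of first-passage percolation at
positive temperature. Zerner \cite{Z} showed that $\rho(x)$ is asymptotic to a deterministic norm and
has variance $O(\|x\|)$, where $\|\cdot\|$ is the $\ell_1$ norm. Sodin \cite{S} obtained Gaussian tails
on the scale $\|x\|^{1/2}$. For $d\ge2$ and a potential with two equally likely values, he also
improved the variance bound by a logarithm.

These results concern the width of the distribution of $\rho(x)$. We ask about its fine structure:
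{\em if the potential is discrete, does $\rho(x)$ have a density, and does this density stay regular as
$\|x\|\to\infty$?}

At zero temperature there is no density, since a passage time with two-valued positive weights takes
finitely many values. At positive temperature $\rho(x)$ feels every site, with an influence that decays
exponentially, so its law is a non-linear relative of a Bernoulli convolution. For $d=1$ this leads to
random continued fractions. Their laws may be singular (see Lyons \cite{L}), and the regularity theorem of
Bourgain \cite{B} for the Bernoulli potential requires a small algebraic coupling. We show that for
$d\ge2$ neither smallness nor arithmetic is needed. Throughout, the positive constants $c,C$ depend only on
$d,a,b,\sigma$; further dependence is shown by a subscript.

\begin{thm}\label{thm:fixed}
Assume (\ref{eq:ass}), and let $d\ge2$, $x\ne0$. Then $\rho(x)$ has a H\"older continuous density $p_x$, and
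\begin{equation}\label{eq:fixed}
\big|\mathbb{E}\,e^{i\xi\rho(x)}\big|\le C_x\exp\big\{-c_x\log^{d-1}(2+|\xi|)\big\}~,\quad\xi\in\mathbb{R}~.
\end{equation}
\end{thm}

The main result is uniform in $x$. Set $Q_x=\sup_s\mathbb{P}\{|\rho(x)-s|\le1\}$.

\begin{thm}\label{thm:unif}
Assume (\ref{eq:ass}), and let $d\ge2$. There is $\beta=\beta(d,a,b,\sigma)>0$ such that, for all $x\neq0$,
$s\in\mathbb{R}$ and $0<h\le1$,
\[ p_x(s)\le CQ_x~,\qquad |p_x(s+h)-p_x(s)|\le CQ_x\exp\{-c\log^\beta(1/h)\}~. \]
If $d\ge3$, then $p_x\in C^\infty(\mathbb{R})$, and $|p_x^{(r)}|\le C_rQ_x$ for every $r\ge1$.
\end{thm}

\begin{rmk}\label{r:green}
Both theorems hold, with the same proofs, for $-\log G(0,x)$ in place of $\rho(x)$; in that case $x=0$ is
allowed.
\end{rmk}

In particular $\mathbb{P}\{\rho(x)\in A\}\le C\,\mathrm{Leb}(A)$ for all Borel sets $A$ and all $x\ne0$, and
any anti-concentration bound on the unit scale passes to all smaller scales. By the Arzel\`a--Ascoli
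theorem, if $\rho(x_n)-m_n$ converges in law for some numbers $m_n$, then the densities converge locally
uniformly (with all their derivatives, if $d\ge3$).

The closest earlier results known to us concern {\em linear} functions of independent variables. Jessen and
Wintner \cite{JW} found Bernoulli series, a double geometric series among them, with smooth densities.
Chulaevsky \cite{Ch} developed this mechanism for alloy potentials of infinite range, where the potential
itself acquires a regular law, and he pointed out the role of the dimension. For monotone non-linear
functions of discrete variables one has the Sperner-type arguments of Bourgain and Kenig \cite{BK} and of
Aizenman, Germinet, Klein, and Warzel \cite{AGKW}. When influences decay exponentially, these bound the
probability of an interval of length $h$ by a negative power of $\log(1/h)$. Such estimates underlie the
proofs of localisation for Bernoulli potentials (see Li, Liu, and Zhang \cite{LLZ} for the lattice in all
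dimensions $d\ge 2$), but they do not give a density.

\vspace{2mm}\noindent
At frequency $\xi$ we look for many sites which influence $\rho(x)$ by about $1/|\xi|$ and act almost
additively. The difficulty is to locate them without learning the potential on them. For fixed $x$ it is
enough to explore from the origin. This is not uniform in $x$, because the best path from $0$ to a distant
$x$ through one such site may pass through many others. For Theorem~\ref{thm:unif} we therefore sample
roughly $|\xi|$ polymers from $0$ to $x$, and select among the sites that they rarely visit. The conditional
law of $V$ given the sample is explicit. The selection is analysed with the occupation bound that Sodin
introduced for his variance estimate.

Finally, we comment on sharpness, for a potential with the two values $a,b$. By (\ref{eq:basic}) and
Lemma~\ref{l:mono} below, $0\le\partial\rho(x)/\partial V(y)\le C_x(1+a)^{-2\|y\|}$. If $d=1$, the range of
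$\rho(x)$ is thus covered by $2^{2n+1}$ intervals of length $C_x(1+a)^{-2n}$, so the law is singular for
$a>1$. In any dimension, $\rho(x)$ is within $h\le 1/2$ of its minimum with probability at least
$\exp\{-C_x\log^d(1/h)\}$. On the other hand, (\ref{eq:fixed}) with an exponent $q>1$ bounds this
probability by $C_x\exp\{-c_x\log^q(1/h)\}$, by Taylor's formula at the minimum. Hence the exponent $d-1$
cannot be raised beyond $d$. We do not know whether $p_x$ is smooth for $d=2$.

\section{Proof of Theorem~\ref{thm:fixed}}

We begin with facts valid for every $V:\mathbb{Z}^d\to[a,b]$. Give a nearest-neighbour path
$\gamma=(\gamma_0,\dots,\gamma_n)$ the weight $w(\gamma)=(2d)^{-n}\prod_{i=0}^n(1+V(\gamma_i))^{-1}$. Then
$G(u,v)$ is the total weight of the paths from $u$ to $v$. It is symmetric, it decreases with $V$, and, for
$v'\sim v$,
\begin{equation}\label{eq:basic}
\sum_{y:\,\|y-u\|\ge r}G(u,y)\le\frac{(1+a)^{-r}}a~,\quad G(u,u)\ge\frac1{1+b}~,\quad
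G(u,v')\ge\frac{G(u,v)}{2d(1+b)}~.
\end{equation}
Let $\sP_{uv}(\gamma)=w(\gamma)/G(u,v)$, with expectation $\sE_{uv}$. This is the law of a Markov chain which
starts at $u$, can die only at $v$, and steps from $y$ to $y'\sim y$ with probability
\[ \frac{G(y',v)}{2d(1+V(y))G(y,v)}\ge c~. \]
Its time reversal is $\sP_{vu}$. We shall often {\em cut} a path. Given that its first visit to a set is at
$y$, the rest has law $\sP_{yv}$. Given that its last visit is at $y$, the part up to that visit has law
$\sP_{uy}$.

Write $\ell_y(\gamma)$ and $\ell_A(\gamma)$ for the number of visits to a site $y$ and to a set $A$, and put
\[ I_{uv}(y)=\sE_{uv}\,\ell_y=(1+V(y))\frac{G(u,y)G(y,v)}{G(u,v)}~,\qquad I=I_{0x}~. \]
Then $\partial\log G(u,v)/\partial V(y)=-I_{uv}(y)/(1+V(y))$, and $I(y')\ge cI(y)$ for $y'\sim y$.

\begin{lemma}[{Sodin \cite[Lemmata 2.4 and 3.2]{S}}]\label{l:sodin}
For all $u,v,y$ and every finite set $A$,
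\[ G(u,y)G(y,v)\le G(y,y)G(u,v)~,\qquad \sE_{uv}\,\ell_A\le C(\operatorname{diam}A+1)~. \]
\end{lemma}
\begin{proof}
The paths from $u$ to $v$ that meet $y$ have total weight $G(u,y)G(y,v)/G(y,y)$, which gives the first
bound. For the second, cut at the first and the last visit to $A$, say at $u'$ and $v'$. The middle part has
law $\sP_{u'v'}$. By (\ref{eq:basic}) its length exceeds $r$ with probability at most
$C^{\|u'-v'\|+1}(1+a)^{-r}$.
\end{proof}

\begin{lemma}\label{l:mono}
If $x\ne0$, then $I_{00}\le I$, $I_{xx}\le I$, and $J=I-\frac12I_{00}-\frac12I_{xx}$ satisfies $cI\le J\le I$.
\end{lemma}
\begin{proof}
The ratios $r_0=I_{00}(y)/I(y)$ and $r_x=I_{xx}(y)/I(y)$ are at most $1$ by Lemma~\ref{l:sodin}. Their
product is $G(0,x)^2/(G(0,0)G(x,x))$. It is at most $(1+a)^{-2}$, because cutting at the first visit to $v$
gives $G(u,v)\le G(v,v)/(1+a)$ for $u\neq v$. Now use $r_0+r_x\le1+r_0r_x$.
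\end{proof}

The next proposition supplies the cancellation in both theorems. Given a finite set $S$, a superscript
$\circ$ refers to the potential equal to $b$ on $S$ and to $V$ elsewhere. Call $S$ {\em sparse} if
\begin{equation}\label{eq:sparse}
\sum_{y\in S}I^\circ(y)\le\eta_0~,\qquad
\sum_{y'\in S\setminus\{y\}}I^\circ_{oy}(y')\le\eta_0\quad(y\in S,\ o\in\{0,x\})~,
\end{equation}
where $\eta_0=\eta_0(a,b)>0$ is small enough for the proof below. This property does not involve the values
of $V$ on $S$.

\begin{prop}\label{p:cancel}
There is a constant $C_*\ge1$ with the following property. Fix $V$ outside a sparse set $S$, and let
$V|_S$ have the law proportional to
\begin{equation}\label{eq:tilt}
G(0,x)^{-m}\prod_{y\in S}(1+V(y))^{-L_y}\,d\mathbb{P}~,\qquad m,L_y\ge0~.
\end{equation}
Let $j\ge1$, $M\ge2$, and suppose that $k\ge1$ of the sites $y\in S$ satisfy
\begin{equation}\label{eq:level}
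\frac1M\le2^jI^\circ(y)\le\frac a{2b}~,\qquad mI^\circ(y)+L_y\le\log M~.
\end{equation}
Then there is $S'\subset S$, not depending on $V|_S$, such that, conditionally on any values of $V$ on
$S\setminus S'$, the variable $\rho(x)$ is confined to an interval of length $k2^{-j}$ and
\[ \big|\mathbb{E}\,e^{i\xi\rho(x)}\big|\le2\exp\{-kM^{-C_*}\}~,\qquad2^{j-2}\le|\xi|\le2^j~. \]
\end{prop}

\begin{proof}
Put $B=b/a$ and, for $y\in S$,
\[ z_y=b-V(y)~,\qquad\tau_y=\frac{z_y}{(1+b)(1-z_yG^\circ(y,y))}~. \]
By the rank one formula, $1-z_yG^\circ(y,y)$ is a ratio of two diagonal Green function entries, and it lies
in $[a/(1+b),1]$. Hence $0\le\tau_y\le B$ and $d\tau_y/dz_y\ge1/(1+b)$.

For $u,v\in\{0,x\}$, the resolvent identity gives $G(u,v)=G^\circ(u,v)+\sum_{y\in S}G^\circ(u,y)q_y$, where
the numbers $q_y=z_yG(y,v)$ solve
\[ q_y=(1+b)\tau_y\Big[G^\circ(y,v)+\sum_{y'\in S\setminus\{y\}}G^\circ(y,y')q_{y'}\Big]~. \]
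By (\ref{eq:sparse}) this system can be solved by iteration. We get $G(u,v)=G^\circ(u,v)(1+Z)$, where
\[ Z=\sum_{r\ge1}\ \sum_{y_1,\dots,y_r}\tau_{y_1}\cdots\tau_{y_r}\,
I^\circ_{uv}(y_1)I^\circ_{y_1v}(y_2)\cdots I^\circ_{y_{r-1}v}(y_r) \]
and the sites $y_i\in S$ satisfy $y_{i+1}\ne y_i$. View $Z$ as a power series in $\tau$, and write
$\partial_y=\partial/\partial\tau_y$. At the point $\tau\equiv4B$, summing the geometric series on both sides
of $y$ with the help of (\ref{eq:sparse}), and using $I^\circ_{uv}\le I^\circ$, we find
\[ Z\le C\eta_0~,\qquad\partial_yZ\le I^\circ_{uv}(y)(1-4B\eta_0)^{-2}~. \]
The series $\log(1+Z)$ is majorised coefficientwise by $-\log(1-Z)$, and both have the same linear part.
Therefore $\rho(x)$ and $\log G(0,x)$ are power series with linear parts $-\sum J^\circ(y)\tau_y$ and
$\sum I^\circ(y)\tau_y$, and their terms of degree at least two are majorised by one series $\Phi$ with
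\begin{equation}\label{eq:major}
\partial_y\Phi\big|_{\tau\equiv4B}\le C\eta_0I^\circ(y)~,\qquad C=C(a,b)~.
\end{equation}

Let $\Xi(y,y')=\partial_y\partial_{y'}\Phi|_{\tau\equiv2B}$. The coefficients of $\Phi$ are non-negative, so
(\ref{eq:major}) implies $\sum_{y'}\Xi(y,y')\le CI^\circ(y)$. Let $0<\theta<1$ and $k'=\lfloor\theta k\rfloor$.
Averaging over the $k'$-element subsets of the $k$ given sites, we find one, $S'$, with
\[ \sum_{y\ne y'\in S'}\Xi(y,y')\le C\theta k'2^{-j}~. \]
Freeze the variables outside $S'$, and group the monomials according to whether they contain no, one, or
several distinct variables from $S'$:
\[ \rho(x)=\mathrm{const}+\sum_{y\in S'}f_y(\tau_y)+R_1~,\quad
\log G(0,x)=\mathrm{const}+\sum_{y\in S'}g_y(\tau_y)+R_2~. \]
For small $\eta_0$, Lemma~\ref{l:mono} and (\ref{eq:major}) give $cI^\circ(y)\le-f_y'\le2I^\circ(y)$ and
$|g_y'|\le2I^\circ(y)$ on $[0,B]$. They also give $|\partial_y\rho(x)|\le2I^\circ(y)$, which proves the
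confinement. In the submultiplicative norm $\|\sum c_\alpha\tau^\alpha\|_*=\sum|c_\alpha|(2B)^{|\alpha|}$ we
have $\|R_1\|_*,\|R_2\|_*\le C\theta k'2^{-j}$.

The conditional law of $V|_{S'}$ is proportional to $e^{-mR_2}d\mathbb{Q}$, where $\mathbb{Q}$ is a product
probability measure. By (\ref{eq:level}), each factor of $\mathbb{Q}$ has density at least $M^{-C}$ with
respect to the law of $V(y)$. So under $\mathbb{Q}$ the variable $\xi f_y(\tau_y)$ has variance at least
$M^{-C}$, and it lies in an interval of length $1$. Applying $\cos t\le1-t^2/3$, $|t|\le1$, to the difference
of two independent copies, we obtain
\[ \big|\mathbb{E}_{\mathbb{Q}}\,e^{i\xi f_y(\tau_y)}\big|\le q:=\exp\{-M^{-C_1}\}~,\qquad q\ge1/2~. \]
By independence,
$|\mathbb{E}_{\mathbb{Q}}\,\tau^\alpha e^{i\xi\sum f_y}|\le B^{|\alpha|}q^{k'-|\alpha|}\le(2B)^{|\alpha|}q^{k'}$.
Expand $e^{i\xi R_1-mR_2}$ into monomials, and bound the normalisation from below by $e^{-m\|R_2\|_*}$.
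Since $m\le2^jM^2$ by (\ref{eq:level}),
\[ \big|\mathbb{E}\,e^{i\xi\rho(x)}\big|\le q^{k'}\exp\{|\xi|\,\|R_1\|_*+2m\|R_2\|_*\}
\le\exp\{-k'(M^{-C_1}-C\theta M^2)\}~. \]
It remains to take $\theta=M^{-C_2}$ with $C_2$ large.
\end{proof}

Fourier decay alone is too slow to give a density when $d=2$, so we use the confinement as well. The following
lemma is a sup-norm variant of the scale-by-scale criteria for absolute continuity used by Varj\'u \cite{V}
and Kittle \cite{K}.

\begin{lemma}\label{l:crit}
Let $X$ be a real random variable, and $Q(r)=\sup_s\mathbb{P}\{|X-s|\le r\}$. Let $\delta_0=1$, and let
$\delta_j\in(0,1]$ be summable. Suppose that for every $j\ge1$ there are, on an extension of the probability
space, a $\sigma$-algebra $\mathcal F$, an event $E\in\mathcal F$ and an $\mathcal F$-measurable $Y$ such that
$\mathbb{P}\{E^c\mid X\}\le\delta_j^2$ and, on $E$,
\[ |X-Y|\le2^{-j}/\delta_j~,\qquad
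\big|\mathbb{E}[e^{i\xi X}\mid\mathcal F]\big|\le\delta_j^2\quad(2^{j-2}\le|\xi|\le2^j)~. \]
Then $X$ has a density $\sum_{j\ge0}u_j$, where $\|u_j^{(r)}\|_\infty\le AQ(1)\,\delta_j2^{jr}$ for all
$r\ge0$, and $A$ depends only on $\sum\delta_j$.
\end{lemma}

If $\delta_j=1$, the hypothesis holds with $E=\varnothing$; thus only large $j$ will matter.

\begin{proof}
Choose a real Schwartz function $\varphi$ such that $\widehat\varphi$ equals $1$ on $[-\frac12,\frac12]$ and
is supported in $[-1,1]$. Put $\varphi_j(s)=2^j\varphi(2^js)$, $\psi_0=\varphi$,
$\psi_j=\varphi_j-\varphi_{j-1}$, and $u_j(s)=\mathbb{E}\psi_j(s-X)$. For $j\ge1$, $\widehat\psi_j$ is
supported in $2^{j-2}\le|\xi|\le2^j$. Also $|\psi_j(s)|\le C2^j/(1+4^js^2)$.

Let $t=2^{-j}/\delta_j$, and split the expectation defining $u_j(s)$ into three parts.
\begin{itemize}
\item The event $E^c$ contributes at most $\delta_j^2\,\mathbb{E}|\psi_j(s-X)|\le C\delta_j^22^jQ(2^{-j})$.
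\item On $E\cap\{|Y-s|>2t\}$ we have $|X-s|>t$, so this event contributes at most $C\delta_j2^jQ(2^{-j})$.
\item The event $E\cap\{|Y-s|\le2t\}\in\mathcal F$ has probability at most $Q(3t)\le4Q(2^{-j})/\delta_j$. On
it, $|\mathbb{E}[\psi_j(s-X)\mid\mathcal F]|\le C2^j\delta_j^2$ by Fourier inversion.
\end{itemize}
Thus $\|u_j\|_\infty\le C\delta_j2^jQ(2^{-j})$.

Let $N_j=\|u_0+\dots+u_j\|_\infty$. Take a Schwartz function $\chi\ge\mathbf 1_{[-1,1]}$ with
$\widehat\chi$ supported in $[-\frac14,\frac14]$. Then $\chi_j=2^j\chi(2^j\cdot)$ satisfies
$\chi_j=\chi_j*\varphi_{j-1}$, whence
$2^jQ(2^{-j})\le\sup_s\mathbb{E}\chi_j(s-X)\le CN_{j-1}$. Consequently
\[ \|u_j\|_\infty\le C\delta_jN_{j-1}~,\qquad N_j\le(1+C\delta_j)N_{j-1}~,\qquad N_0\le CQ(1)~. \]
This proves the bound for $r=0$, and Bernstein's inequality gives it for $r\ge1$. The series $\sum u_j$
converges to the law of $X$ in the sense of distributions.
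\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For a finite set $A$ and $y\notin A$, let $e_A(y)$ be the sum of $(1+V(y))w(\gamma)$ over the paths from $0$
to $y$ that lie in $A$ except for their last vertex. It depends only on $V|_A$, and
\[ G(0,y)=\sum_{y'\notin A}e_A(y')G(y',y)~,\qquad y\notin A~. \]
Let $0<t<1$. Start from $A=\varnothing$. As long as some $y\notin A$ has $e_A(y)>t$, add the first such $y$
(in a fixed enumeration) to $A$. Every added site has $G(0,y)>t/(1+b)$, so the process stops. By
(\ref{eq:basic}), the final set satisfies
\begin{equation}\label{eq:stop}
G(0,y)>\frac t{1+b}\quad(y\in A)~,\qquad G(0,y)\le\frac ta\quad(y\notin A)~.
\end{equation}
The process never inspects $V$ outside $A$. Hence, given $A$ and $V|_A$, the other values are still i.i.d.,
and (\ref{eq:stop}) holds whatever they are.

Let $\partial A$ be the outer vertex boundary of $A$. On $\partial A$, both $G(0,y)$ and $G(x,y)$ lie in
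$[c_xt,C_xt]$, by (\ref{eq:basic}) and (\ref{eq:stop}). So $I(y)$ is comparable to $t^2$ there. For large
$j$, let $t^2$ be a small multiple of $2^{-j}$, chosen so that $1/M_x\le2^jI(y)\le a/(2b)$ on $\partial A$.

Since $G(0,y)\ge c^{\|y\|+1}$, the set $A$ contains a ball of radius $cj$. Every line parallel to the first
axis that meets this ball also meets $\partial A$; therefore $\#\partial A\ge cj^{d-1}$. By a fixed rule,
choose $S\subset\partial A$ consisting of $k=\lfloor c_xj^{d-1}\rfloor$ sites at mutual distances at least
$r_x$. The two sums in (\ref{eq:sparse}) are at most $k2^{-j}$ and $C_x(1+a)^{-r_x}$. So $S$ is sparse if
$r_x$ and $j$ are large.

Apply Proposition~\ref{p:cancel} with $m=L_y=0$, and let $\mathcal F$ be generated by $A$, $S'$ and the
values of $V$ outside $S'$. Given $\mathcal F$, the variable $\rho(x)$ lies in an interval of length
$k2^{-j}$, and its characteristic function is at most $2\exp\{-c_xj^{d-1}\}$ in modulus for
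$2^{j-2}\le|\xi|\le2^j$. This proves (\ref{eq:fixed}). As $d\ge2$, Lemma~\ref{l:crit} applies with
$\delta_j=2^{-c_xj}$ for large $j$, and yields a H\"older continuous density.
\end{proof}

\section{Proof of Theorem~\ref{thm:unif}}

In this section $j$ exceeds a constant that depends neither on $x$ nor on $V$. Write $\sP=\sP_{0x}$,
$\sE=\sE_{0x}$, and
\[ n=\lceil2^j\log^3j\rceil~,\qquad F(y)=nI(y)~,\qquad\Lambda_D=[-D,D]^d\cap\mathbb{Z}^d~. \]
Since $I(y)\ge c^{\|y\|}$, we can fix a power of two $D_0\ge cj$ such that $F\ge\sqrt n$ on $\Lambda_{D_0}$
for all $x$ and $V$. Let $\eta_1>0$ be a small constant. Given $V$, construct a set $S$ in three steps.

\begin{enumerate}
\item Sample $n$ independent paths from $\sP$, and let $L'_y$ be their total number of visits to $y$. Let $D$
be the least power of two, $D\ge D_0$, such that at least half of $\Lambda_D$ is unvisited. Put
$W=\{y\in\Lambda_D: L'_y=1\}$.
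\item Sample $n'=\lceil n/\log^4D\rceil$ more paths. Each of them that meets $W$ picks one of its visits to
$W$ uniformly at random, and {\em marks} that site. Let $R$ be the set of marked sites. Put $m=n+n'$, and
let $L_y$ count the visits of all $m$ paths to $y$.
\item Start from $S=R$. As long as some $y\in S$ and $o\in\{0,x\}$ satisfy
\[ \sP^\circ_{oy}\{\gamma\text{ meets }S\setminus\{y\}\}>\eta_1~, \]
remove the first such $y$ from $S$. Here $\circ$ refers to the current $S$.
\end{enumerate}

By Bayes' formula, the law of $V$ given the paths and the marks is proportional to
$G(0,x)^{-m}\prod_y(1+V(y))^{-L_y}d\mathbb{P}$. The third step never inspects $V$ on the final set $S$.
Hence, given the paths, the marks, $S$, and $V$ outside $S$, the law of $V|_S$ is exactly (\ref{eq:tilt}).

\begin{prop}\label{p:sample}
There is a constant $\beta\in(0,1)$ such that, for every $V$, the following event $E$ has conditional
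probability at least $1-\exp\{-j^{d-2+\beta}\}$. The set $S$ is sparse and, for some integer
$2\le M\le\exp\{C\log^2j\}$, at least $M^{C_*}j^{d-2+\beta}$ of its sites satisfy (\ref{eq:level}).
\end{prop}

The theorem follows at once. The event $E$ does not involve $V|_S$. On $E$, apply
Proposition~\ref{p:cancel} with the least admissible $M$ and with $k=\lceil M^{C_*}j^{d-2+\beta}\rceil$, so
that $k\le\exp\{C\log^2j\}$. On $E^c$ put $S'=\varnothing$. Let $\mathcal F$ be generated by the paths, the
marks, $S$, $S'$, and the values of $V$ outside $S'$. Then Lemma~\ref{l:crit} applies with
$\delta_j=\exp\{-j^{d-2+\beta}/4\}$ for large $j$, a sequence independent of $x$. We obtain
\[ p_x\le CQ_x~,\qquad|p_x(s+h)-p_x(s)|\le CQ_x\sum_j\delta_j\min(1,2^jh)~, \]
and the last sum is at most $C\exp\{-c\log^\beta(1/h)\}$. If $d\ge3$, then $\sum_j\delta_j2^{jr}<\infty$ for
every $r$, which bounds the derivatives. \qed

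\vspace{3mm}\noindent
It remains to prove Proposition~\ref{p:sample}. From now on $V$ is fixed, and probabilities refer to the
sampling. Put
\[ \capa A=n\sP\{\gamma\text{ meets }A\}~,\quad K(y,u)=I_{0y}(u)+I_{yx}(u)~,\quad K(y,A)=\sum_{u\in A}K(y,u)~. \]
From the formula for $I_{uv}$ and from Lemma~\ref{l:sodin},
\begin{equation}\label{eq:K}
F(y)K(y,u)=F(u)K(u,y)~,\qquad K(y,\Lambda_D)\le CD~.
\end{equation}

\begin{lemma}\label{l:tools} Let $A$ be a finite set, and let $\Psi\ge0$ be a function on paths.
\begin{enumerate}
\item[(i)] $\sum_{y\in A}F(y)\le\capa A\cdot\max_{y\in A}K(y,A)$.
\item[(ii)] Suppose that $\Psi$ does not decrease when a path is extended at either end, and that
$\sE_{0y}\Psi+\sE_{yx}\Psi\ge T>0$ for all $y\in A$. Then $\capa A\le4n\,\sE\Psi/T$.
\item[(iii)] Suppose that $\Psi$ does not decrease when the loop between the first and the last visit to $y$
is erased. Then $\sE[\Psi;\,\ell_y=1]\ge c\,\sE[\Psi\ell_y]$.
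\end{enumerate}
\end{lemma}
\begin{proof}
For (i), cut at the first visit to $A$. For (ii), divide $A$ into two parts according to which term is at
least $T/2$. Cutting at the last or at the first visit shows that each part has capacity at most
$2n\sE\Psi/T$. For (iii), note that the sum of $w\,\ell_y$ over the paths reducing to a given $\gamma$ equals
$((1+V(y))G(y,y))^2w(\gamma)$.
\end{proof}

By (iii) with $\Psi=1$, we have $cF(y)\le n\sP\{\ell_y=1\}\le\capa\{y\}\le F(y)$. Therefore, with $F=F(y)$,
\begin{equation}\label{eq:counts}
1-F\le\mathbb{P}\{L'_y=0\}\le e^{-cF}~,\qquad cFe^{-2F}\le\mathbb{P}\{L'_y=1\}\le CFe^{-cF}~,
\end{equation}
where the second lower bound requires $F\le n/2$.

For a finitely supported $g\ge0$ write $g(\gamma)=\sum_yg(y)\ell_y(\gamma)$, and call
$\sup_y\sE_{yx}\,g(\gamma)$ the {\em load} of $g$. If the load is at most $T$, the Markov property gives
Kac's moment bound
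\begin{equation}\label{eq:kac}
\sE\,g(\gamma)^r\le r!\,T^{r-1}\,\sE\,g(\gamma)~,\qquad r\ge1~.
\end{equation}

\begin{lemma}\label{l:conc}
Suppose $g$ has load at most $T$, and $\sum_yg(y)F(y)\le v$. Let $X=\sum_yg(y)\mathbf 1\{L'_y=l\}$, where
$l\in\{0,1\}$. Then
\[ \mathbb{P}\{|X-\mathbb{E}X|\ge\lambda\}\le2\exp\{-\lambda^2/(32Tv)\}~,\qquad0<\lambda\le v~. \]
\end{lemma}
\begin{proof}
Replacing a path $\gamma$ by $\gamma'$ changes $X$ by at most $g(\gamma)+g(\gamma')$. So the martingale
increments of $X$ satisfy $|\Delta_i|\le g(\gamma_i)+\sE g(\gamma)$. By (\ref{eq:kac}), the conditional
$r$-th moment of $|\Delta_i|$ is at most $2^rr!\,T^{r-1}v/n$. Hence
$\mathbb{E}e^{t(X-\mathbb{E}X)}\le e^{8t^2Tv}$ for $|t|\le1/(4T)$. Take $t=\pm\lambda/(16Tv)$.
\end{proof}

In the next two lemmata $D\ge D_0$ is deterministic, and $\Lambda=\Lambda_D$. Put $s=D^{d-1.95}$, and call
$y\in\Lambda$ {\em heavy} if $F(y)>\log^2D$.

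\begin{lemma}\label{l:heavy}
With probability at least $1-2e^{-cs}$, the set $A$ of heavy sites with $L'_y\le1$ has $\capa A\le s$.
\end{lemma}
\begin{proof}
Let $A'\subset A$ maximise $\capa A'-\frac12\sum_{y\in A'}\capa\{y\}$. Comparison with the empty set gives
$\capa A'\ge c\,\#A'\log^2D$. Comparison with $A'\cup\{y\}$ shows that a path conditioned to meet $y\in A$
meets $A'$ with probability at least $1/2$. The part of this path up to its last visit to $y$ and the part
after its first visit together cover it. So Lemma~\ref{l:tools}(ii) applies with
$\Psi=\mathbf 1\{\gamma\text{ meets }A'\}$ and $T=1/2$, and gives $\capa A\le8\capa A'$.

Thus, if $\capa A>s$, there is a set $A'\subset\Lambda$ with $\capa A'\ge\max(s/8,\,c\,\#A'\log^2D)$ which is
met by at most $\#A'\le\frac12\capa A'$ of the $n$ paths. For a given $A'$, the number of paths meeting it is
binomial with mean $\capa A'$. This event therefore has probability at most
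$e^{-\capa A'/8}\le e^{-cs}e^{-c\,\#A'\log^2D}$. The sum over all $A'\subset\Lambda$ is at most $2e^{-cs}$.
\end{proof}

The following deterministic lemma says that a set of small capacity cannot contain most of a level surface
of $F$. The energy estimate in its proof is a form of the comparison between a non-reversible chain and its
symmetrisation; see Gaudilli\`ere and Landim \cite{GL}.

\begin{lemma}\label{l:surface}
Suppose that $O=\{y\in\Lambda:F(y)\le1\}$ and $\Lambda\setminus O$ both have at least $cD^d$ sites. Let
$\Gamma$ consist of the sites of $O$ adjacent to $\Lambda\setminus O$. If $Z\subset\Lambda$ and
$\capa Z\le D^{d-1.55}$, then $\#(\Gamma\setminus Z)\ge c'D^{d-1}$.
\end{lemma}
\begin{proof}
Let $h(y)=\sP_{yx}\{\gamma\text{ meets }Z\}$. Cutting at the last visit to $Z$, we get
\begin{equation}\label{eq:mass}
\sum_{y\in\Lambda}F(y)h(y)\le CD\capa Z~.
\end{equation}
Under $\sP$, the sequence $h_t=h(\gamma_t)$, extended by $0$ after the end of the path, is a supermartingale
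with values in $[0,1]$. The identity
$(h_{t+1}-h_t)^2=h_{t+1}^2-h_t^2+2h_t(h_t-h_{t+1})$ then gives $\sE\sum_t(h_{t+1}-h_t)^2\le2h(0)$. The
transition probabilities are bounded below, so
\begin{equation}\label{eq:energy}
\sum_y\sum_{y'\sim y}F(y)(h(y)-h(y'))^2\le C\capa Z~.
\end{equation}
Define $f=1$ on $O$ and $f=h^2$ on $\Lambda\setminus O$. By (\ref{eq:mass}), $f\le1/2$ on at least half of
$\Lambda\setminus O$. Applying the isoperimetric inequality in the cube to the level sets of $f$, we get
$\sum|f(y)-f(y')|\ge cD^{d-1}$, the sum being over the edges of $\Lambda$.

The edges within $O$ contribute nothing, and those meeting $\Gamma\setminus Z$ contribute at most
$2d\,\#(\Gamma\setminus Z)$. At both ends of every other edge, $f=h^2$ and $F\ge c$. By the Cauchy--Schwarz
inequality, (\ref{eq:mass}) and (\ref{eq:energy}), these edges contribute at most
$C\sqrt D\capa Z=o(D^{d-1})$.
\end{proof}

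We now analyse the three steps in turn. Let $\eta=a\eta_1/(4(1+b))$. Let $\epsilon\in(0,0.01]$ be a constant
to be chosen at the end; the constants $c,C,\alpha$ below do not depend on it. Put
\[ \Theta=\min(D^\epsilon,\,e^{\log^2j})~,\qquad U=\{y\in\Lambda_D:\ 1/\Theta\le F(y)\le\log\Theta\}~. \]
Split $W$ into its heavy part $W^\sharp$ and the rest $W^\flat$. For $y\in W$, let $\nu(y)$ be the mean of
$1/\ell_W$ for the concatenation of two independent paths with laws $\sP_{0y}$ and $\sP_{yx}$. A path of the
second step marks $y$ with probability $I(y)\nu(y)$.

\begin{lemma}\label{l:first}
There is a constant $\alpha\in(0,1)$ such that the following holds after the first step, with probability at
least $1-C\exp\{-cj^{d-1.95}\}$. We have $D^{d-1}\le Cn$ and $\capa W^\sharp\le s$. There is a set
$A\subset W\cap U$ with
\begin{equation}\label{eq:avoid}
\sP_{0y}\{\gamma\text{ meets }W^\sharp\}+\sP_{yx}\{\gamma\text{ meets }W^\sharp\}\le\eta\qquad(y\in A)
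\end{equation}
which satisfies one of the two conditions
\begin{enumerate}
\item[(a)] $\sum_{y\in A}F(y)\nu(y)\ge cD^{d-1.9}\Theta^{-3}$;
\item[(b)] $\sum_{y\in A}F(y)\nu(y)\ge cD^{d-2}\Theta^\alpha$, and $c\le F\le1$ on $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $D\ge D_0$ at first as a deterministic power of two. We say {\em typically} for ``outside an event of
probability at most $Ce^{-cs}$''. These probabilities sum over $D$ to at most $C\exp\{-cj^{d-1.95}\}$, so
typical statements may be used for all $D$ at once.

{\em The choice of $D$.} Typically the conclusion of Lemma~\ref{l:heavy} holds. By Lemma~\ref{l:tools}(i), at
most $CDs=o(D^d)$ heavy sites are then unvisited. By Lemma~\ref{l:conc} with $T=CD$ and
$v=\#\Lambda\log^2D$, the number of unvisited non-heavy sites is typically within $\#\Lambda/10$ of its mean.
Now use (\ref{eq:counts}). If at least half of $\Lambda$ is unvisited, then $F\le C$ at $cD^d$ sites.
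Otherwise $F>0.1$ on at least a third of $\Lambda$.

Consequently the $D$ selected in the first step is not $D_0$. Considering both $D$ and $D/2$, we see that it
is {\em balanced}: each of the sets $\{F>0.1\}$ and $\{F\le C\}$ contains $cD^d$ sites of $\Lambda_D$. Being
balanced depends only on $V$. It implies $D^{d-1}\le Cn$, since $\sum_\Lambda F\le CnD$.

So it suffices to construct $A$ typically, for each deterministic balanced $D$. Let $Z^\sharp$ be the set of
$y\in\Lambda$ violating (\ref{eq:avoid}). By Lemma~\ref{l:tools}(ii), typically $\capa Z^\sharp\le4s/\eta$.
By (\ref{eq:counts}), for a suitable $\alpha$,
\begin{equation}\label{eq:window}
\mathbb{P}\{y\in W\}\ge c\Theta^{-2}\quad(y\in U)~,\qquad
\mathbb{P}\{y\in W\}\le C\Theta^{-\alpha}\quad(y\notin U)~.
\end{equation}

{\em Case $\#U\ge D^{d-0.9}$.} Apply Lemma~\ref{l:conc} with $g=\mathbf 1_U$, $T=CD$, $v=\#U\log\Theta$ and
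$\lambda=c\Theta^{-2}\#U$. Here $\lambda^2/(Tv)\ge cD^{d-1.9}\Theta^{-5}\ge cs$, so typically
$\#(W\cap U)\ge cD^{d-0.9}\Theta^{-2}$. By Lemma~\ref{l:tools}(i), $\#(U\cap Z^\sharp)\le C\Theta Ds$, which
is much smaller. Take $A=(W\cap U)\setminus Z^\sharp$. Jensen's inequality and (\ref{eq:K}) give
$\nu\ge c/D$, and (a) follows.

{\em Case $\#U<D^{d-0.9}$.} Let $Z=\{y\in\Lambda:K(y,U)>D^{0.7}\}$. Lemma~\ref{l:tools}(ii) with
$\Psi=\ell_U$ gives $\capa Z\le4D^{d-1.6}\log\Theta$. The sites with $0.1<F\le C$ belong to $U$, so there
are $o(D^d)$ of them. As $D$ is balanced, Lemma~\ref{l:surface} applies. The deterministic set
$\Gamma'=\Gamma\setminus Z\subset U$ thus has $N\ge cD^{d-1}$ sites, and $c\le F\le1$ on it. Cutting at the
first and at the last visit to $\Gamma'$ shows that
\[ K(u,\Gamma')\le2D^{0.7}\qquad\text{for every }u~. \]
By (\ref{eq:counts}) and Lemma~\ref{l:conc}, with $g=\mathbf 1_{\Gamma'}$, $T=2D^{0.7}$ and $v=N$, typically
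$\#(W\cap\Gamma')\ge cN$. By Lemma~\ref{l:tools}(i), $\#(\Gamma'\cap Z^\sharp)\le CD^{0.7}s=o(N)$.

Next, let $g(u)=\sum_{y\in\Gamma'}K(y,u)$ for the non-heavy $u\in\Lambda\setminus U$, and $g=0$ elsewhere. By
(\ref{eq:K}), $g\le CD^{0.7}\log^2D$ and $\sum_ug(u)\le CDN$. Apply Lemma~\ref{l:conc} with
$T=CD^{1.7}\log^2D$, $v=CDN\log^2D$ and $\lambda=DN\Theta^{-\alpha}$; then
$\lambda^2/(Tv)\ge D^{d-1.75}\ge s$. Together with (\ref{eq:window}), this shows that typically
\[ \sum_{y\in\Gamma'}K(y,W^\flat)\le ND^{0.7}+\sum_{u\in W}g(u)\le CDN\Theta^{-\alpha}~. \]
Let $A$ consist of those $y\in(W\cap\Gamma')\setminus Z^\sharp$ for which
$K(y,W^\flat)\le C'D\Theta^{-\alpha}$. If $C'$ is large, then $\#A\ge cN$. For $y\in A$, the concatenated
path defining $\nu(y)$ avoids $W^\sharp$ and has $\ell_W\le2C'D\Theta^{-\alpha}$ with probability at least
$1/2-\eta$. Thus $\nu\ge c\Theta^\alpha/D$ on $A$, and (b) follows.
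\end{proof}

\begin{lemma}\label{l:second}
Fix an outcome of the first step as in Lemma~\ref{l:first}, and let
$k_0=\log^{-4}D\,\sum_{y\in A}F(y)\nu(y)$. With probability at least $1-Ce^{-ck_0}$, at least $ck_0$ sites
$y\in R\cap A$ satisfy
\begin{equation}\label{eq:isol}
L_y=2~,\qquad\sP_{oy}\{\gamma\text{ meets }R\setminus\{y\}\}\le2\eta\quad(o\in\{0,x\})~.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nu(u)\le\sE_{ux}[1/\ell_W]$. By the Markov property, for every $y$,
\[ \sum_{u\in W}I_{yx}(u)\nu(u)\le\sE_{yx}\sum_{r=1}^{\ell_W}\frac1r\le C\log D~. \]
The same argument applies to reversed paths, so
\begin{equation}\label{eq:harm}
\sum_{u\in W}K(y,u)\nu(u)\le C\log D~.
\end{equation}
Note also that $n'I\le C/\log^2D$ on $W^\flat\supset A$.

Denote the paths of the second step by $\gamma_i$, and their marks, if any, by $u_i$. Call $i$ a
{\em candidate} if $u_i\in A$ and $\gamma_i$ visits $u_i$ only once. Let $\pi(y)$ be the expected number of
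candidates marking $y$, and $\Pi=\sum_y\pi(y)$. By Lemma~\ref{l:tools}(iii), $cn'I\nu\le\pi\le n'I\nu$ on
$A$; hence $\Pi\ge ck_0$. Put
\[ d_i(y)=\ell_y(\gamma_i)+K(y,u_i)\mathbf 1\{u_i\in W^\flat\}~,\qquad
X_i=\sum_y\pi(y)d_i(y)=\pi(\gamma_i)+Y_i~. \]
By (\ref{eq:K}) and (\ref{eq:harm}), both the load of $\pi$ and the variable $Y_i$ are at most $C/\log D$,
and
\[ \sum_i\mathbb{E}X_i=\sum_y\pi(y)\Big[n'I(y)+\sum_{u\in W^\flat}K(y,u)\,n'I(u)\nu(u)\Big]
\le\frac{C\,\Pi}{\log D}~. \]
Each of the sums $\Sigma=\sum_i\pi(\gamma_i)$ and $\Sigma=\sum_iY_i$ satisfies
$\mathbb{E}e^\Sigma\le e^{2\mathbb{E}\Sigma}$; for the first, use (\ref{eq:kac}). Therefore
$\sum_iX_i\le\eta\Pi/40$, except with probability $2e^{-c\Pi}$.

Expose the marked paths one at a time. As long as $\sum_{i'<i}X_{i'}\le\eta\Pi/40$, the conditional
probability that $i$ is a candidate with $\sum_{i'<i}d_{i'}(u_i)>\eta/2$ is at most $\Pi/(20n')$, by
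Markov's inequality. Comparison with a binomial variable shows that there are at most $\Pi/8$ such $i$, except
with probability $Ce^{-c\Pi}$. Exposing the paths in the reverse order gives the same bound for $i'>i$. The
number of all candidates is binomial with mean $\Pi$. So, except with probability $Ce^{-c\Pi}$, at least
$\Pi/2$ candidates satisfy $\sum_{i'\ne i}d_{i'}(u_i)\le\eta$.

For such an $i$, no other path of the second step visits $y=u_i$. These sites are therefore distinct and
have $L_y=2$. Moreover $K(y,(R\cap W^\flat)\setminus\{y\})\le\eta$, which together with (\ref{eq:avoid})
gives (\ref{eq:isol}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sample}]
Assume the conclusions of Lemmata~\ref{l:first} and \ref{l:second}. Since $D^{d-1}\le Cn$,
\begin{equation}\label{eq:rare}
\sP\{\gamma\text{ meets }R\}\le\frac{n'\log^2D+s}n\le\frac C{\log^2D}~.
\end{equation}
At every stage of the third step $w^\circ\le w$, with equality on the paths avoiding $R$. In particular
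$G(0,x)/2\le G^\circ(0,x)\le G(0,x)$.

Let $y$ satisfy (\ref{eq:isol}). Cut the paths from $o$ to $y$ that avoid $R\setminus\{y\}$ at their first
visit to $y$. Their total weight is then the product of a factor not depending on $V|_R$ and the weight of a
family of loops at $y$. The latter lies in $[1/(1+b),1/a]$ for both potentials. Hence
\[ \frac a{2(1+b)}\,G(o,y)\le G^\circ(o,y)\le G(o,y)~, \]
and $\sP^\circ_{oy}\{\gamma\text{ meets }S\setminus\{y\}\}\le4\eta(1+b)/a=\eta_1$. So $y$ is never removed,
and $cI(y)\le I^\circ(y)\le CI(y)$.

For the final $S$, let $\mu=\max\sE^\circ_{oy}\ell_S$, over $y\in S$ and $o\in\{0,x\}$. Cutting at the last
visit to $S\setminus\{y\}$ gives $\sE^\circ_{oy}\ell_{S\setminus\{y\}}\le\eta_1\mu$. Also
$\sE^\circ_{oy}\ell_y\le(1+b)/a$. Thus $\mu\le2(1+b)/a$ if $\eta_1\le1/2$, and the second condition in
(\ref{eq:sparse}) holds once $\eta_1$ is small. The first one follows from (\ref{eq:rare}), because
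$\sum_{y\in S}I^\circ(y)\le2\mu\,\sP\{\gamma\text{ meets }R\}$. So $S$ is sparse.

We have found $ck_0$ sites of $S\cap A$ with $L_y=2$ and $cF(y)\le nI^\circ(y)\le CF(y)$. On $U$ we have
$F\le\log^2j$, so these sites satisfy $2^jI^\circ(y)\le C/\log j\le a/(2b)$. Further, $D\ge cj$ and
$\log D\le Cj$. Hence $\Theta\ge(cj)^\epsilon$, and both $\log D$ and $\log j$ are $\Theta^{o(1)}$ as
$j\to\infty$.

In case (a), the sites satisfy (\ref{eq:level}) with $M=\lceil\Theta^C\rceil$. We fix $\epsilon$ so small
that
\[ ck_0M^{-C_*}\ge D^{d-1.9}\Theta^{-C'}\ge D^{d-1.95}~. \]
In case (b), they satisfy (\ref{eq:level}) with $M=\lceil\log^4j\rceil$, and
\[ ck_0M^{-C_*}\ge D^{d-2}\Theta^{\alpha-o(1)}~. \]
Let $\beta=\alpha\epsilon/2$. Both bounds are of larger order than $j^{d-2+\beta}$, and so are the exponents
in the exceptional probabilities of the two lemmata.
\end{proof}

\section{A remark}

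The results give a Wegner-type estimate, linear in the length of the interval, for a bound state in a
discrete random background. Assume (\ref{eq:ass}) and $d\ge2$. Let $P_0$ be the projection on the site $0$,
and fix $\kappa>1+b$. The operator $H-\kappa P_0$ has exactly one negative eigenvalue $\lambda(V)$. It lies in
$[-\kappa,0]$ and solves $\kappa G_\lambda(0,0)=1$, where $G_\lambda=(H-\lambda)^{-1}$.

For $\lambda\in[-\kappa,0]$ we have $|\partial_\lambda G_\lambda(0,0)|\le a^{-2}$. The potential $V-\lambda$
satisfies (\ref{eq:ass}) with $b+\kappa$ in place of $b$. By Theorem~\ref{thm:unif} and
Remark~\ref{r:green}, the density of $G_\lambda(0,0)$ is therefore bounded uniformly in $\lambda$, and
\[ \mathbb{P}\{|\lambda(V)-\lambda|\le h\}\le
\mathbb{P}\{|G_\lambda(0,0)-1/\kappa|\le h/a^2\}\le C_\kappa h~. \]
Thus $\lambda(V)$ has a bounded density.

Our proofs rely on the positivity of the path weights. They do not apply to the complex energies discussed in
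\cite[Section~4]{S}.

\end{document}
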